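# Sharp Limits for Random-Subspace Frank–Wolfe over Arbitrary Convex Bodies

Claude

*Autonomous unpublished manuscript*

## Abstract

Random-subspace Frank–Wolfe (RSFW), introduced by Poirion, Pokutta and Takeda, minimizes each linear model over a uniformly random $d$-dimensional section of the feasible set $C\subset\mathbb R^n$. Its analysis rests on the *section efficiency*, the worst-case expected fraction of the Frank–Wolfe gap that a section retains. For every convex body and all $2\le d<n$, we show that the efficiency is positive if and only if $d>\nu(C)$, where the integer $\nu(C)$ is read from the Hessian of the support function. The efficiency is then at most $(d-\nu)/(n-\nu)$. The same number bounds the uniform linear rate, relative to the initial gap, of every method that moves within the sampled sections, and it is attained for each $\nu<d$. The Euclidean ball is the unique body of maximal efficiency, $(d-1)/(n-1)$. Every $\ell_p$ ball with $p\ne2$ has efficiency zero, even for hyperplane sections. We also compute the exact worst-case efficiency of bodies with prescribed inner and outer rolling radii.

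## 1 Introduction

Our subject is the problem
$$\min_{x\in C}f(x),\qquad C\subset\mathbb R^n,\tag{1}$$
where $f$ is smooth and convex and $C$ is a convex body, that is, a compact convex set with nonempty interior. Throughout, $n\ge3$ and $1\le d\le n-1$.

**Random sections as approximate oracles.** RSFW [1] restricts the linear minimization oracle (LMO) of the Frank–Wolfe (FW) method to $C\cap(x_k+U_k)$, where $U_k$ is a uniformly random $d$-dimensional subspace. Poirion, Pokutta and Takeda prove that on a smooth, strongly convex body, this section retains a fraction of order $d/n$ of the FW gap in expectation. They derive sublinear and linear convergence rates, and leave the efficiency analysis beyond strong convexity, notably on $\ell_p$ balls, to future work. We determine on which bodies such an inequality holds and how large its constant can be.

**Relation to prior work.** Recent lower bounds over curved sets [2–5] concern the full LMO. That oracle solves a linear problem in one call, so these bounds do not measure the loss caused by sectioning.

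For quadratic problems, random subspace minimization is the sketch-and-project method. Gower and Richtárik [6] bound its rate by a trace argument, and Dereziński and Rebrova [7] give sharp spectral estimates. The last step of our lower bound is an argument of that kind; the new part is the reduction from an arbitrary body. Necoara and Takáč [8] use sketches whose size exceeds the number of linear constraints, an analogue of the condition $d>\nu$. Kovalev and Maldonado [9] study the growth of convex functions all of whose Hessian eigenvalues are comparable. We need a dimension-free growth estimate that allows singular Hessians, and prove it directly.

**Geometric challenge and insight.** A general body has no usable boundary curvature, but its support function always has a matrix-valued measure as its Hessian. Averaging the runs of an algorithm over objectives produces a run on a quadratic defined by this measure, which gives the lower bounds. Conversely, if the measure stays away from low rank, then the FW gap is small only near a low-dimensional subspace of objectives, which a random section avoids.

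**Contributions.**

(1) **A lower bound on every body.** For methods that move within the sampled sections, no guarantee relative to the initial gap, uniform over starts and linear objectives, is better than $(1-(d-\nu)_+/(n-\nu))^k$ (Theorem 1). For $d\ge2$, only balls reach efficiency $(d-1)/(n-1)$ (Theorem 2).

(2) **The exact threshold.** The efficiency is positive whenever $d>\nu$, with an explicit bound (Theorem 3). Among strongly convex bodies, this also characterizes the uniform linear convergence of short steps under a gradient lower bound (Corollary 2).

(3) **The exact constant.** We find the optimal approximate-oracle constant for bodies with given rolling radii, and for intersections of fewer than $d$ such bodies and half-spaces (Theorem 4).

(4) **Examples.** Non-Euclidean $\ell_p$ balls and the real spectrahedron have efficiency zero (Corollary 1). Some strongly convex bodies have efficiency that is positive but decays like an arbitrarily high power of $d/n$ (Proposition 1).

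**Notation.** $B(x,r)$ is a closed Euclidean ball, $\Pi_W$ is the orthogonal projector onto $W$, and $e_i$ are the coordinate vectors. A symmetric matrix $H$ has eigenvalues $\lambda_1(H)\le\dots\le\lambda_n(H)$ and pseudoinverse $H^+$. We write $\operatorname{tr}_WH=\operatorname{tr}(\Pi_WH)$.

## 2 Problem setup and algorithms

Let $U,U_0,U_1,\dots$ be independent uniformly random $d$-dimensional subspaces. For $x\in C$ and $g\in\mathbb R^n$, put
$$\Delta(x;g)=\max_{y\in C}\langle g,x-y\rangle,\qquad \Delta_U(x;g)=\max_{y\in C\cap(x+U)}\langle g,x-y\rangle .$$
The **section efficiency** is
$$\mathcal E_d(C)=\inf\left\{\frac{\mathbb E\,\Delta_U(x;g)}{\Delta(x;g)}:\ x\in C,\ \Delta(x;g)>0\right\}.\tag{2}$$
It is the best constant for which the approximate-oracle inequality [1, Proposition 3] holds on $C$ for all objectives.

RSFW computes a minimizer $s_k$ of $\langle g_k,\cdot\rangle$ on $C\cap(x_k+U_k)$, where $g_k=\nabla f(x_k)$ and ties are broken by a Borel rule. It then sets $x_{k+1}=x_k+\alpha_k(s_k-x_k)$. Full steps use $\alpha_k=1$. For $L$-smooth $f$, short steps use $\alpha_k=\min\{1,\langle g_k,x_k-s_k\rangle/(L\|s_k-x_k\|^2)\}$. Our lower bound covers a larger class.

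**Definition 1 (Section methods).** Given $x_0\in C$ and a linear objective $\langle g,\cdot\rangle$, a *section method* chooses $x_{k+1}\in C\cap(x_k+U_k)$ as a Borel function of $x_0,g,U_0,\dots,U_k$ and an independent seed. It may know $C$ completely. A *guarantee* for the method is a sequence of finite numbers $\theta_k$ such that
$$\mathbb E\,\Delta(x_k;g)\le\theta_k\,\Delta(x_0;g)\qquad\text{for all }k,\ x_0,\ g.\tag{3}$$

For a linear objective, $\Delta(x_k;g)$ is the primal gap. Thus full-step RSFW has the guarantee $\theta_k=(1-\mathcal E_d(C))^k$.

**The curvature cone.** Let $\sigma(g)=\max_{y\in C}\langle-g,y\rangle$, so that $\Delta(x;g)=\sigma(g)+\langle g,x\rangle$. For a nonnegative $\eta\in C_c^\infty(\mathbb R^n)$, let $\sigma_\eta(y)=\int\sigma(g+y)\eta(g)\,dg$.

**Definition 2 (Curvature cone and nullity).** The *curvature cone* $\mathcal H(C)$ is the closure of the set of all matrices $\nabla^2\sigma_\eta(0)$. The *nullity* of $C$ is
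$$\nu(C)=\max\{\dim\ker H:\ H\in\mathcal H(C),\ H\ne0\}.$$

The set $\mathcal H(C)$ is a closed convex cone of positive semidefinite matrices, and it contains every $\nabla^2\sigma_\eta(y)$. Lemma 1 shows that $1\le\nu(C)\le n-1$.

If $\sigma$ is $\mathcal C^2$ away from the origin, the cone is generated by its Hessians at unit vectors. Their eigenvalues are $0$ and the principal radii of curvature. So $\nu-1$ counts how many radii can simultaneously become negligible compared with the largest one. To quantify this, set
$$K_j(C)=\sup_{0\ne H\in\mathcal H(C)}\frac{j\,\lambda_n(H)}{\lambda_1(H)+\dots+\lambda_j(H)}\in[1,\infty].\tag{4}$$
By compactness, $K_j(C)<\infty$ exactly when $j>\nu(C)$.

## 3 Limits on random-subspace efficiency

**Theorem 1 (Lower bound for every body).** *Let $C$ be a convex body of nullity $\nu$. Every guarantee of every section method on $C$ satisfies*
$$\theta_k\ge\left(1-\frac{(d-\nu)_+}{n-\nu}\right)^k\qquad\text{for all }k\ge0.$$
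*In particular,*
$$\mathcal E_d(C)\le\frac{(d-\nu)_+}{n-\nu}\le\frac{d-1}{n-1}.\tag{5}$$

When $d\le\nu$, no fixed number of descent steps removes a fixed fraction of the expected gap uniformly, whatever the stepsize rule.

**Theorem 2 (Rigidity).** *Let $d\ge2$. A convex body satisfies $\mathcal E_d(C)=(d-1)/(n-1)$ if and only if it is a Euclidean ball.*

Several standard FW domains lie at the opposite extreme.

**Corollary 1 (Zero efficiency).** *The following bodies have $\nu(C)=n-1$, and hence $\mathcal E_d(C)=0$ for every $d<n$:*

1. *the $\ell_p$ ball, for every $p\in[1,\infty]\setminus\{2\}$;*
2. *every body with an exposed face of dimension one or two.*

*The second class includes polytopes, the spectrahedron of real matrices of order at least three (within its affine hull), and the nuclear-norm ball of real matrices with at least two rows and two columns.*

Remark 2 of [1] calls for an efficiency coefficient adapted to $\ell_p$ geometry. Corollary 1 shows that no positive constant can play this role. A fixed preconditioner does not help either: $\mathcal H(AC)=A\,\mathcal H(C)A^\top$ for invertible $A$, so $\nu$ is an affine invariant.

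## 4 Matching guarantees

### 4.1 The threshold is exact

The obstruction in Theorem 1 is the only one.

**Theorem 3 (Positive efficiency).** *Let $C$ be a convex body, let $\nu(C)<j\le d$, and put $q=K_j(C)+1$. Then*
$$\mathcal E_d(C)\ge\frac12\,(108\,q\,j^4)^{-q}\left(\frac dn\right)^{q/2}.\tag{6}$$

Only ratios of curvature radii enter this bound. It involves no rolling radius, convexity modulus or diameter.

**Corollary 2 (Characterization).** *For a convex body $C$, the following are equivalent:*

1. *$d>\nu(C)$;*
2. *$\mathcal E_d(C)>0$;*
3. *some section method has a guarantee with $\theta_k<1$ for some $k$.*

*If $C$ is $\beta_C$-strongly convex in the sense of [1], with no assumption on boundary regularity, they are also equivalent to:*

4. *for all $L,c_0>0$ there is $r\in(0,1)$ such that short-step RSFW satisfies*
$$\mathbb E[f(x_k)-f^*]\le(1-r)^k(f(x_0)-f^*)$$
*for all $k$, all $x_0\in C$, and all convex $L$-smooth $f$ with $\|\nabla f\|\ge c_0$ on $C$.*

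The expected $O(1/k)$ bound of [1, Theorem 1] uses the geometry only through the oracle inequality and the diameter. It therefore holds with $\beta_0=\mathcal E_d(C)$ whenever $d>\nu(C)$.

### 4.2 The optimal constant under rolling-ball conditions

For $0<\kappa\le1$, call a body **$\kappa$-round** if, for some $R>0$, it is an intersection of balls of radius $R$ and a union of balls of radius $\kappa R$. The tangent balls constructed in [1] show that the bodies considered there are $\kappa$-round with $\kappa=2\beta_CR_{\min}$, where $R_{\min}$ is the inner rolling radius. For $0\le m<d$, let
$$X_m\sim\operatorname{Beta}\!\left(\tfrac{d-m}2,\tfrac{n-d}2\right),\qquad \mathbb EX_m=\frac{d-m}{n-m}.$$

**Theorem 4 (Exact worst-case efficiency).** *Let $1\le m<d$. Suppose the convex body $C$ is an intersection of $m$ sets, each a $\kappa$-round body or a closed half-space. Then*
$$\mathcal E_d(C)\ \ge\ \mathbb E\,\frac{\kappa X_m}{\kappa X_m+1-X_m}\ \ge\ \kappa\,\frac{d-m}{n-m}.\tag{7}$$
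*For all such $n,d,m,\kappa$, the first inequality is an equality for some body of this class with nullity $m$.*

For $m=1$ this is the optimal constant under the rolling-ball hypotheses of [1]. When $d<n-2$, it lies between $\kappa\frac{d-1}{n-1}$ and $\kappa\,\mathbb E\frac{X_1}{1-X_1}=\kappa\frac{d-1}{n-d-2}$. So the order $\kappa d/n$ cannot be improved for $d\ll n$.

For $\kappa=1$, the theorem shows that Theorem 1 is attained for every $\nu<d$. On the extremal bodies, full-step RSFW has the best guarantee among all section methods at every horizon.

## 5 Positive efficiency need not scale as $d/n$

The exponent in Theorem 3 must grow with $K_j$. The examples are higher-dimensional versions of Hopf's rotational surfaces with a constant ratio of principal curvatures [10].

**Proposition 1 (Higher powers of $d/n$).** *For every $\gamma>1$ and $n\ge3$ there is a strongly convex body $T\subset\mathbb R^n$ with $\nu(T)=1$ and $K_j(T)=\gamma j/(j-1)$ for $2\le j<n$, such that*
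$$0<\mathcal E_d(T)\le c_\gamma\,(d/n)^{(\gamma+1)/2}\qquad(2\le d<n).$$
*The constant $c_\gamma$ depends only on $\gamma$.*

On these bodies, the exponent in (6) is within a factor $j/(j-1)$ of the best possible one.

## 6 Conclusion and limitations

A uniformly random section is an approximate FW oracle exactly when its dimension exceeds the nullity of the body. The same integer gives a sharp ceiling on the efficiency and on uniform linear rates.

**Limitations.** Theorem 1 concerns guarantees relative to the initial gap, and its hard starting points are nearly optimal. It does not exclude absolute convergence rates when $d\le\nu$, or oracle inequalities whose coefficient vanishes with the gap. Adaptively chosen subspaces and updates that leave the current section are outside the model. The prefactor in (6) is not optimized.

**Appendix roadmap.** Appendix A records facts about sections and the curvature cone. Appendix B proves Theorems 1 and 2. Appendix C proves Theorem 3 and Corollary 2, and Appendix D proves Theorem 4. Appendix E treats the examples.

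## A Technical preliminaries

### A.1 Random sections

Since $C$ is compact and convex, the minimax theorem gives
$$\Delta_U(x;g)=\max_{y\in C}\inf_{\lambda\in U^\perp}\langle g+\lambda,x-y\rangle=\inf_{\lambda\in U^\perp}\Delta(x;g+\lambda).\tag{8}$$

Let $G$ be a fixed subspace of codimension $m$. Almost surely $U\cap G$ has dimension $(d-m)_+$, and by rotational invariance it is uniformly distributed in $G$. Hence, for $m<d$ and a unit vector $v\in G$,
$$\|\Pi_{U\cap G}v\|^2\sim X_m.\tag{9}$$
By [11, Lemma 2.2], for $0<a<1$,
$$\mathbb P(X_m\le a\,\mathbb EX_m)\le(a\,e^{1-a})^{(d-m)/2}\le\sqrt{ea}.\tag{10}$$

### A.2 The curvature cone

Definition 2 makes sense for any compact convex set with more than one point. The distributional Hessian of the convex function $\sigma$ has the form $M(g)\,\mu(dg)$, where $\mu$ is a nonnegative Radon measure, $M(g)\succeq0$ and $\operatorname{tr}M(g)=1$. Thus $\nabla^2\sigma_\eta(0)=\int\eta M\,d\mu$.

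**Lemma 1.** *Let $C$ be a compact convex set with more than one point, in ambient dimension at least two.*

1. *We have $\mu\ne0$ and $\mu(\{0\})=0$. For $\mu$-almost every $g$, $M(g)\in\mathcal H(C)$ and $M(g)g=0$. In particular, $1\le\nu(C)\le n-1$.*
2. *If $\sigma$ is $\mathcal C^2$ near $g$, then $\nabla^2\sigma(g)\in\mathcal H(C)$. If this holds at every $g\ne0$, these matrices generate $\mathcal H(C)$ as a closed convex cone.*
3. *If $C'$ is an exposed face of $C$, then $\mathcal H(C')\subset\mathcal H(C)$.*

*Proof.* (1) The function $\sigma$ is not affine, so $\mu\ne0$. Its gradient is bounded, so integration by parts gives $\int\eta(g/\varepsilon)\,d\mu=O(\varepsilon^{n-1})$. Hence $\mu(\{0\})=0$.

Write $\mathcal H(C)$ as a countable intersection of half-spaces $\{H:\langle A,H\rangle\ge0\}$. For each of them, $\int\eta\langle A,M\rangle\,d\mu\ge0$ for all $\eta\ge0$, so $\langle A,M\rangle\ge0$ almost everywhere. Finally, differentiating Euler's identity $\langle g,\nabla\sigma\rangle=\sigma$ in the sense of distributions gives $M(g)g\,\mu(dg)=0$.

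(2) For the first claim, let $\eta$ concentrate at $g$. The second follows from $\nabla^2\sigma_\eta(0)=\int\eta M\,d\mu$ and $\mu(\{0\})=0$.

(3) If $C'$ is the set of minimizers of $\langle g_0,\cdot\rangle$, its function $\sigma'$ is the directional derivative
$$\sigma'(y)=\lim_{t\to\infty}[\sigma(tg_0+y)-t\sigma(g_0)].$$
By dominated convergence, $\int\sigma'\,\nabla^2\eta=\lim_{t\to\infty}\nabla^2\sigma_\eta(tg_0)\in\mathcal H(C)$. ∎

## B From the curvature cone to lower bounds

### B.1 Reduction to a quadratic model

Let $\mathcal F_k$ be generated by the seed and $U_0,\dots,U_{k-1}$.

**Lemma 2 (Quadratic model).** *Suppose a section method has guarantee $(\theta_k)$. Let $H\in\mathcal H(C)$ have $\lambda_n(H)=1$, let $v$ be a unit vector with $Hv=v$, and let $F=\operatorname{range}H$. Then there are $\mathcal F_k$-measurable random vectors $z_k\in F$ with*
$$z_0=v,\qquad z_{k+1}-z_k\in U_k,\qquad \mathbb E\langle z_k,H^+z_k\rangle\le\theta_k .$$

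**Proof idea.** Run the method on many objectives with the same subspaces, starting each run at the solution of a nearby objective. The averaged iterates still move within $U_k$, and their averaged gap is controlled by the smooth function $\sigma_\eta$.

*Proof.* Let $s(g)$ be a Borel choice of minimizer of $\langle g,\cdot\rangle$ on $C$. Then $s=-\nabla\sigma$ almost everywhere. Fix $\eta$ and $t>0$. For each $g$, let $x_k(g)$ be the run with objective $g$ and start $s(g+tv)$. All runs use the same seed and subspaces. Define
$$\zeta_k=\frac1t\int\bigl(s(g)-x_k(g)\bigr)\eta(g)\,dg,\qquad b_k=\frac1{t^2}\int\Delta(x_k(g);g)\,\eta(g)\,dg .$$
Then $\zeta_k$ is bounded and $\mathcal F_k$-measurable, $\zeta_{k+1}-\zeta_k\in U_k$, and $\mathbb Eb_k\le\theta_kb_0$. As $t\downarrow0$,
$$\zeta_0=\frac{\nabla\sigma_\eta(tv)-\nabla\sigma_\eta(0)}t\longrightarrow\nabla^2\sigma_\eta(0)v,$$
$$b_0=\frac{\sigma_\eta(0)-\sigma_\eta(tv)+t\langle v,\nabla\sigma_\eta(tv)\rangle}{t^2}\longrightarrow\tfrac12\langle v,\nabla^2\sigma_\eta(0)v\rangle .$$
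Feasibility gives $\sigma(g+ty)+\langle g+ty,x_k(g)\rangle\ge0$ for every $y$. Integrating against $\eta$ yields
$$b_k\ge\langle y,\zeta_k\rangle-Q(y),\qquad Q(y)=\frac{\sigma_\eta(ty)-\sigma_\eta(0)-t\langle y,\nabla\sigma_\eta(0)\rangle}{t^2}.\tag{11}$$

Choose $\eta_i$ with $\nabla^2\sigma_{\eta_i}(0)\to H$. Then choose $t_i$ so small that $\zeta_0^i\to v$, $b_0^i\to\frac12$, and $Q^i(y)\to\frac12\langle y,Hy\rangle$ locally uniformly.

Fix $N>0$. For large $i$ we have $Q^i\le N^2$ on the sphere of radius $N$, so (11) gives $\|\zeta_k^i\|\le N+b_k^i/N$. Therefore
$$\limsup_{i\to\infty}\mathbb E(\|\zeta_k^i\|-N)_+\le\frac{\theta_k}{2N},$$
and $(\zeta_k^i)_i$ is uniformly integrable. By the Dunford–Pettis theorem and a diagonal argument, along a subsequence $\zeta_k^i\to z_k$ weakly in $L^1$ for every $k$. Measurability and the constraints $\Pi_{U_k^\perp}(z_{k+1}-z_k)=0$ define closed linear subspaces, so they pass to the limit.

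For every bounded random vector $y$, (11) now gives
$$\mathbb E\bigl[\langle y,z_k\rangle-\tfrac12\langle y,Hy\rangle\bigr]\le\theta_k/2 .$$
Take $y=N\,\Pi_{\ker H}z_k\,\mathbf 1_{\{\|z_k\|\le N\}}$ and let $N\to\infty$. This shows $z_k\in F$ almost surely. Taking $y=H^+z_k\,\mathbf 1_{\{\|z_k\|\le N\}}$ and letting $N\to\infty$ gives the last claim. ∎

Applied to full-step RSFW with $k=1$, the lemma gives, for all such $H$ and $v$,
$$1-\mathcal E_d(C)\ge\mathbb E\min_{z\in v+(U\cap F)}\langle z,H^+z\rangle.\tag{12}$$

### B.2 Proof of Theorem 1

Apply Lemma 2 to a matrix $H$ of nullity $\nu$. The increment $z_{k+1}-z_k$ lies in $W_k=U_k\cap F$. This is a uniformly random subspace of $F$ of dimension $(d-\nu)_+$, independent of $z_k$. Since $\dim F=n-\nu$,
$$\mathbb E\|z_{k+1}\|^2\ge\mathbb E\|z_k-\Pi_{W_k}z_k\|^2=\left(1-\frac{(d-\nu)_+}{n-\nu}\right)\mathbb E\|z_k\|^2 .$$
On $F$ we have $\langle z,H^+z\rangle\ge\|z\|^2$, and the bound on $\theta_k$ follows. Full-step RSFW with $k=1$ gives (5). ∎

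### B.3 Proof of Theorem 2

A ball attains $(d-1)/(n-1)$ by (5) and Theorem 4 with $m=\kappa=1$. Conversely, suppose $C$ attains this value. Then $\nu(C)=1$ by (5).

**Step 1: all radii of curvature agree.** By Lemma 1, for $\mu$-almost every $g$ the matrix $H=M(g)/\lambda_n(M(g))$ belongs to $\mathcal H(C)$ and has range $F=g^\perp$. Let $v$ be a unit vector with $Hv=v$, and put $W=U\cap F$. By (12),
$$\frac{n-d}{n-1}\ge\mathbb E\min_{z\in v+W}\langle z,H^+z\rangle\ge\mathbb E\min_{z\in v+W}\|z\|^2=\frac{n-d}{n-1}.$$
The two minima therefore agree almost surely. The first minimizer must then be $v-\Pi_Wv$, and it must lie in $\ker(H-I)$. By continuity, $\Pi_Wv\in\ker(H-I)$ for every $(d-1)$-dimensional $W\subset F$.

Given $u\in F$ with $\langle u,v\rangle\ne0$, take $W=\mathbb Ru\oplus W'$, where $W'\subset F\cap\{u,v\}^\perp$ has dimension $d-2\le n-3$. Then $\Pi_Wv$ is a nonzero multiple of $u$. Such vectors $u$ span $F$, so $H=\Pi_F$.

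**Step 2: integration.** On $\mathbb R^n\setminus\{0\}$ we now have, as distributions,
$$\partial_i\partial_l\sigma=\left(\delta_{il}-\frac{g_ig_l}{\|g\|^2}\right)\tau,\qquad\tau=\frac{\mu}{n-1}.$$
The distribution $\tau$ is homogeneous of degree $-1$. So $u_l=g_l\tau/\|g\|^2$ is homogeneous of degree $-2$, and $\sum_i\partial_i(g_iu_l)=(n-2)u_l$. Applying $\partial_i$ to the display and summing over $i$ gives
$$(n-1)\partial_l\tau=\partial_l\tau-(n-2)u_l .$$
As $n\ge3$, this says $\partial_l(\|g\|\tau)=0$. Hence $\tau=R/\|g\|$ for a constant $R>0$, and $\sigma-R\|\cdot\|$ has zero Hessian on the connected set $\mathbb R^n\setminus\{0\}$. This difference is therefore linear, so $C$ is a ball. ∎

## C From curvature ratios to positive efficiency

Fix $\nu(C)<j\le d$, and write $K=K_j(C)$ and $q=K+1$. Note that $j\ge2$ and $q\ge2$. The trace of $H$ on a $j$-dimensional subspace is at least the sum of its $j$ smallest eigenvalues. Thus
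$$\lambda_n(H)\le\frac Kj\operatorname{tr}_WH\qquad\text{for all }H\in\mathcal H(C),\ \dim W=j.\tag{13}$$

### C.1 A dimension-free growth estimate

**Lemma 3 (Growth away from a disc).** *Let $x\in C$ and $\varphi=\Delta(x;\cdot)$. If $\varphi\le c$ on a $j$-dimensional disc with center $a$ and radius $\rho>0$, then for every $g\in\mathbb R^n$,*
$$\varphi(g)\le8c\,\max\left\{1,\frac{3qj\,\|g-a\|}{\rho}\right\}^{q}.$$

*Proof.* The mollifications of $\varphi$ are nonnegative and convex, have Hessians in $\mathcal H(C)$, and converge uniformly to $\varphi$. We use only the first three properties, so we may assume that $\varphi$ is smooth.

Let $W$ be the direction space of the disc, and let $Y$ be a $(j+1)$-dimensional subspace containing $W$ and $g-a$. Write $\operatorname{avg}$ for the average over unit vectors $u\in Y$, and put $\bar\varphi(r)=\operatorname{avg}\varphi(a+ru)$.

**Step 1: a small sphere.** Let $y=a+ru$. The point $a+\rho\Pi_Wu$ lies in the disc. Convexity and $\varphi(y)\ge0$ give
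$$\rho\langle\nabla\varphi(y),\Pi_Wu\rangle\le c+r\langle\nabla\varphi(y),u\rangle .$$
By (13), $\operatorname{tr}_Y\nabla^2\varphi\le q\operatorname{tr}_W\nabla^2\varphi$. Integrate this over the ball of radius $r$ about $a$ in $a+Y$, and apply the divergence theorem to both sides:
$$\bar\varphi'(r)\le q\operatorname{avg}\langle\nabla\varphi(a+ru),\Pi_Wu\rangle\le\frac q\rho\bigl(c+r\bar\varphi'(r)\bigr).$$
At $r_0=\rho/(2q)$ this gives $r_0\bar\varphi'(r_0)\le c$. Since $\bar\varphi$ is convex and $\bar\varphi(0)\le c$, also $\bar\varphi(r_0)\le2c$.

**Step 2: larger spheres.** The spherical mean of $\operatorname{tr}_Y\nabla^2\varphi$ is $\bar\varphi''+j\bar\varphi'/r$, and the mean of $\langle u,\nabla^2\varphi\,u\rangle$ is $\bar\varphi''$. Applying (13) to the subspace $Y\cap u^\perp$ and averaging gives $\bar\varphi''\le K\bar\varphi'/r$. Hence $r^{-K}\bar\varphi'(r)$ is nonincreasing. For $r\ge r_0$, integration yields
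$$\bar\varphi(r)\le2c+\frac cq\bigl((r/r_0)^q-1\bigr)\le2c\,(r/r_0)^q .$$

**Step 3: point values.** Take $r=\max\{r_0,(j+1)\|g-a\|\}$. The restriction of $\varphi$ to $a+Y$ is nonnegative and subharmonic. The Poisson kernel of the ball of radius $r$ at $g$, relative to normalized surface measure, is at most
$$\left(1+\frac1{j+1}\right)\left(1-\frac1{j+1}\right)^{-j}\le\frac{4e}3<4 .$$
So $\varphi(g)\le4\bar\varphi(r)$. The claim follows from $2(j+1)\le3j$. ∎

### C.2 Proof of Theorem 3

**Proof idea.** By (8), a section is poor only if $g+U^\perp$ meets a low sublevel set of $\varphi$. Lemma 3 shows that this set contains no large $j$-dimensional disc near $g$. A standard maximal-volume argument then places it near a low-dimensional subspace.

*Proof.* Fix $x$ and $g$ with $\varphi(g)=\Delta(x;g)>0$. Put
$$t=\left(\frac{\sqrt{d/n}}{108\,qj^4}\right)^q,\qquad\delta=\frac{\sqrt{d/n}}{4j^2},\qquad S=\{y:\varphi(g+y)\le t\varphi(g)\}.$$
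The closed convex set $S$ contains $-g$ but not $0$. By (8), it suffices to show that $\mathbb P(U^\perp\cap S\ne\emptyset)\le\frac12$.

**Step 1: $S$ lies near a subspace.** Let $y_0$ be the point of least norm in $S$. Put $\ell=\|y_0\|$ and $S'=(S-y_0)\cap B(0,\ell)$. We claim that $S'$ lies within distance $\delta\ell$ of a $(j-1)$-dimensional subspace $A$.

Choose $z_1,\dots,z_j\in S'$ spanning a parallelotope of maximal $j$-dimensional volume. If that volume is zero, the claim is clear. Otherwise, let $w\in(0,\ell]$ be the least distance from one $z_i$ to the span of the others, and let $A$ be that span. By maximality, $S'$ lies within $w$ of $A$.

The coordinates with respect to $z_1,\dots,z_j$ are $(1/w)$-Lipschitz on their span. On the disc of radius $w/(2j)$ about $\frac1{2j}\sum_iz_i$ in that span, all coordinates therefore lie in $[0,1/j]$. So this disc is contained in $\operatorname{conv}\{0,z_1,\dots,z_j\}\subset S'$. Its translate by $g+y_0$ has center within $3\ell/2$ of $g$, and Lemma 3 gives
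$$1\le8t\,(9qj^2\ell/w)^q .$$
Since $8^{1/q}<3$, we obtain $w\le27qj^2t^{1/q}\ell=\delta\ell$. This proves the claim.

Let $E$ be a $j$-dimensional subspace containing $A$ and $y_0$. Every $y\in S$ satisfies $\max\{\ell,\|y-y_0\|\}\le\|y\|$, because $y_0$ is the projection of $0$ onto $S$. Scaling $y-y_0$ into $S'$ gives
$$\operatorname{dist}(y,E)\le\delta\max\{\ell,\|y-y_0\|\}\le\delta\|y\|\qquad(y\in S).\tag{14}$$

**Step 2: $U^\perp$ usually misses $S$.** Let $u_1,\dots,u_j$ be an orthonormal basis of $E$, and put $W_i=U\cap\{u_l:l\ne i\}^\perp$.

If $y\in U^\perp\cap S$, then by (14) the unit vector $u=\Pi_Ey/\|\Pi_Ey\|$ is within $\delta$ of the line $\mathbb Ry$. Hence $\|\Pi_Uu\|\le\delta$. Some $i$ has $|\langle u,u_i\rangle|\ge j^{-1/2}$, and $\Pi_{W_i}u=\langle u,u_i\rangle\Pi_{W_i}u_i$. For this $i$,
$$\|\Pi_{W_i}u_i\|^2\le j\delta^2=\frac1{16j^2}\cdot\frac d{jn}\le\frac1{16j^2}\cdot\frac{d-j+1}{n-j+1}.$$
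For each fixed $i$, the left side has the law of $X_{j-1}$ by (9). By (10) and a union bound, the probability is at most $j\cdot\sqrt e/(4j)<\frac12$. ∎

### C.3 Proof of Corollary 2

Theorem 3 gives (1)⇒(2), full-step RSFW gives (2)⇒(3), and Theorem 1 gives (3)⇒(1). Applying (4) to linear objectives with $k=1$ gives $r\le\mathcal E_d(C)$, so (4)⇒(2).

For (2)⇒(4), write $\mathcal E=\mathcal E_d(C)$ and $h_k=f(x_k)-f^*$. The proof of [1, Theorem 3] derives
$$h_{k+1}\le h_k-\min\left\{\frac12,\frac{\beta_C}{8L}\|\Pi_{U_k}g_k\|\right\}\Delta_{U_k}(x_k;g_k)$$
using only $L$-smoothness of $f$ and strong convexity of $C$.

Condition on the past. By (10), the event $\|\Pi_{U_k}g_k\|\le\frac{\mathcal E}4\sqrt{d/n}\,\|g_k\|$ has probability at most $\mathcal E/2$. Since $\Delta_{U_k}\le\Delta$, its complement contributes at least $\mathcal E\Delta(x_k;g_k)/2\ge\mathcal Eh_k/2$ to the expectation of $\Delta_{U_k}(x_k;g_k)$. So (4) holds with
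$$r=\frac{\mathcal E}2\min\left\{\frac12,\frac{\beta_Cc_0\mathcal E}{32L}\sqrt{\frac dn}\right\}.$$
∎

## D The exact constant

### D.1 Balls along a chord

The comparison in [1] uses one inner ball containing the current point. To obtain the exact constant, we use a different ball for each target level.

**Lemma 4.** *Let $D$ be $\kappa$-round, let $x,s\in D$ and $0<t<1$, and put $p=(1-t)x+ts$. There is a ball $B(c,\rho)\subset D$ with*
$$\rho^2-\|p-c\|^2\ge\kappa\,t(1-t)\|s-x\|^2 .$$

*Proof.* We use the identity
$$\|(1-t)a+tb\|^2=(1-t)\|a\|^2+t\|b\|^2-t(1-t)\|a-b\|^2.\tag{15}$$
If $\kappa=1$, then $D$ is a ball and (15) proves the claim.

Otherwise put $r=\kappa R$ and $R'=R-r$. The set $Z=\{z:B(z,r)\subset D\}$ is an intersection of balls of radius $R'$, and $D=Z+B(0,r)$. Write $x=x'+a$ and $s=s'+b$ with $x',s'\in Z$ and $\|a\|,\|b\|\le r$. Set
$$c=(1-t)x'+ts',\qquad\varepsilon=\frac{t(1-t)\|s'-x'\|^2}{2R'}.$$
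For every ball $B(o,R')\supset Z$, (15) gives $\|c-o\|\le\sqrt{R'^2-2R'\varepsilon}\le R'-\varepsilon$. Thus $B(c,\varepsilon)\subset Z$, and $B(c,\rho)\subset D$ for $\rho=r+\varepsilon$.

Again by (15), $\|p-c\|^2\le r^2-t(1-t)\|b-a\|^2$. The Cauchy–Schwarz inequality now gives
$$\rho^2-\|p-c\|^2\ge r\,t(1-t)\left(\frac{\|s'-x'\|^2}{R'}+\frac{\|b-a\|^2}r\right)\ge\frac rR\,t(1-t)\|s-x\|^2 .$$
∎

### D.2 Proof of Theorem 4

Write $\psi(X)=\kappa X/(\kappa X+1-X)$, so that $\psi(X)\ge\kappa X$ on $[0,1]$.

**Step 1: the guarantee.** Let $C=C_1\cap\dots\cap C_m$. Fix $x,g$ with $\Delta=\Delta(x;g)>0$, a full LMO solution $s$, and $t\in(0,1)$. Put $p=(1-t)x+ts$. For each round $C_i$, take the ball $B(c_i,\rho_i)$ of Lemma 4.

Choose an $(m+1)$-dimensional subspace $E$ containing $g$, the vectors $c_i-x$, and the normals of the half-spaces. The vector $v=\Pi_E(s-x)$ is nonzero, because $\langle g,v\rangle=-\Delta$. Let
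$$W=U\cap(E^\perp\oplus\mathbb Rv),\qquad X=\frac{\|\Pi_Wv\|^2}{\|v\|^2},\qquad y=x+\frac tX\Pi_Wv\in x+U .$$
By (9), $X\sim X_m$. We have $y=x+tv+\xi$, where $\xi\in E^\perp$ and $\|\xi\|^2=t^2\|v\|^2(1-X)/X$.

Since $\Pi_E(y-p)=0$, the point $y$ lies in all the half-spaces, and $\langle g,x-y\rangle=t\Delta$. If $\psi(X)\ge t$, then $\|\xi\|^2\le\kappa t(1-t)\|s-x\|^2$. For each round $C_i$ this gives
$$\|y-c_i\|^2=\|\Pi_E(p-c_i)\|^2+\|\xi\|^2\le\rho_i^2,$$
so $y\in C$. Hence $\mathbb P(\Delta_U(x;g)\ge t\Delta)\ge\mathbb P(\psi(X_m)\ge t)$. Integrating over $t$ proves (7).

**Step 2: an extremal body.** Write $y=(y',y_n)$, put $a=1-\kappa$, and define
$$Z=\{y:(\|y'\|+a/2)^2+y_n^2\le a^2\},\qquad D_n=Z+B(0,\kappa).$$
The spindle $Z$ is the intersection of the balls of radius $a$ centered at the points $(c',0)$ with $\|c'\|=a/2$. Adding a ball of radius $\kappa$ to an intersection of balls of radius $a$ gives an intersection of balls of radius $a+\kappa$ [1, Appendix B.3]. So $D_n$ is $\kappa$-round.

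For a unit vector $g$ with $\|g'\|>\frac12$, the point $ag-\frac a2(g'/\|g'\|,0)$ lies in $Z$ and maximizes $\langle g,\cdot\rangle$ over one of the defining balls. As $D_n=-D_n$, its function $\sigma$ is
$$\sigma(g)=\|g\|-\tfrac a2\|g'\|\qquad\text{on }\{\|g'\|>\|g\|/2\}.$$
At a unit vector, the Hessian has eigenvalues $0$, $1$, and $1-a/(2\|g'\|)$, the last with multiplicity $n-2$. Letting $\|g'\|\downarrow\frac12$ shows that $\mathcal H(D_n)$ contains a matrix with eigenvalues $0,\kappa,\dots,\kappa,1$.

Now take
$$C=D_n\cap\{y_1\ge0\}\cap\dots\cap\{y_{m-1}\ge0\}.$$
For $m>1$, its exposed face $\{y_1=\dots=y_{m-1}=0\}\cap C$ is a copy of $D_{n-m+1}$. Indeed, by reflection symmetry this section of $D_n$ equals the corresponding projection. By Lemma 1, $\mathcal H(C)$ contains a matrix $H$ with eigenvalues $0$ ($m$ times), $\kappa$ ($n-m-1$ times) and $1$.

Apply (12) with $W=U\cap F$ and $X=\|\Pi_Wv\|^2\sim X_m$. Among vectors $w\in W$ with $\langle v,w\rangle=-b$, the least value of $\|w\|^2$ is $b^2/X$. Therefore
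$$\min_{z\in v+W}\langle z,H^+z\rangle=\min_{b\in\mathbb R}\left[(1-b)^2+b^2\,\frac{1-X}{\kappa X}\right]=1-\psi(X).$$
Thus $\mathcal E_d(C)\le\mathbb E\psi(X_m)$.

Finally, $H$ shows that $\nu(C)\ge m$. Step 1 gives $\mathcal E_{m+1}(C)>0$, so $\nu(C)\le m$ by Theorem 1. ∎

## E Examples

### E.1 Proof of Corollary 1

It suffices to find a rank-one matrix in $\mathcal H(C)$.

An exposed face of dimension one or two lies in a plane. By Lemma 1(1), applied in that plane, its curvature cone contains a rank-one matrix. Padded with zeros, this matrix belongs to $\mathcal H(C)$ by Lemma 1(3). Polytopes, including the $\ell_1$ and $\ell_\infty$ balls, have exposed edges. In both matrix examples, maximizing the sum of the first two diagonal entries exposes the two-dimensional set of positive semidefinite trace-one matrices supported on the leading $2\times2$ block.

For $1<p<\infty$ we have $\sigma=\|\cdot\|_b$, where $b=p/(p-1)$. At a point $g$ with positive entries and $\|g\|_b=1$,
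$$\nabla^2\sigma(g)=(b-1)\left(\operatorname{diag}(g_i^{b-2})-uu^\top\right),\qquad u_i=g_i^{b-1}.$$
If $p>2$, let $g_1\downarrow0$ with the other entries equal. Then $g_1^{2-b}\nabla^2\sigma(g)\to(b-1)e_1e_1^\top$. If $p<2$, let $g_3,\dots,g_n\downarrow0$ with $g_1=g_2$. The Hessian then tends to a positive multiple of $(e_1-e_2)(e_1-e_2)^\top$. In both cases Lemma 1(2) applies. ∎

### E.2 Proof of Proposition 1

**Step 1: the body.** Let $\vartheta\in[0,\pi]$ be the angle between $g$ and $e_n$, and define
$$\sigma(g)=\|g\|\,\phi(\vartheta),\qquad\phi(\vartheta)=\gamma\int_0^\vartheta\sin(\vartheta-s)\sin^{\gamma-1}s\,ds\ge0 .$$
At a unit vector off the axis, the Hessian has eigenvalue $0$ in the radial direction. Its other eigenvalues are
$$\phi+\phi''=\gamma\sin^{\gamma-1}\vartheta\quad\text{(once)},\qquad\phi+\phi'\cot\vartheta=\sin^{\gamma-1}\vartheta\quad(n-2\text{ times}).$$
These tend to zero at the axis, and $\phi'(0)=\phi'(\pi)=0$. So $\sigma$ is $\mathcal C^2$ away from the origin. It is convex, nonnegative and positively homogeneous, and hence belongs to a compact convex set $T\ni0$. The Hessians have no common kernel, so $T$ has nonempty interior.

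The function $\gamma\|\cdot\|-\sigma$ is also convex. Thus $T$ is a Minkowski summand of a ball of radius $\gamma$. It therefore has an outer tangent ball of that radius at every boundary point [12, Theorem 3.2.2], and is strongly convex.

For $2\le j<n$, each Hessian satisfies $\lambda_n\le\frac\gamma{j-1}(\lambda_1+\dots+\lambda_j)$ with equality. The left side is convex in the matrix and the right side is concave. By Lemma 1(2), the inequality holds on all of $\mathcal H(T)$. Hence $K_j(T)=\gamma j/(j-1)$ and $\nu(T)=1$. Theorem 3 gives $\mathcal E_d(T)>0$ for $d\ge2$.

**Step 2: the efficiency at the pole.** Take $x=0$ and $g_\varepsilon=e_n+\varepsilon e_1$, so that $\Delta(0;\cdot)=\sigma$. Let $W=U\cap e_n^\perp$. Since $W^\perp=U^\perp+\mathbb Re_n$, we can write $e_1-\Pi_We_1=\lambda+\alpha e_n$ with $\lambda\in U^\perp$.

As $\vartheta\downarrow0$, we have $\phi(\vartheta)\sim\vartheta^{\gamma+1}/(\gamma+1)$. By (8),
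$$\frac{\Delta_U(0;g_\varepsilon)}{\Delta(0;g_\varepsilon)}\le\frac{\sigma\bigl((1+\varepsilon\alpha)e_n+\varepsilon\Pi_We_1\bigr)}{\sigma(e_n+\varepsilon e_1)}\ \xrightarrow[\varepsilon\downarrow0]{}\ \|\Pi_We_1\|^{\gamma+1}.$$
The left side is at most one. The reverse Fatou lemma and (9) give $\mathcal E_d(T)\le\mathbb EX_1^{(\gamma+1)/2}$. With $l=\lceil(\gamma+1)/2\rceil$,
$$\mathbb EX_1^l=\prod_{i=0}^{l-1}\frac{d-1+2i}{n-1+2i}\le\left(\frac{2ld}n\right)^l .$$
Jensen's inequality completes the proof, with $c_\gamma=(2l)^{(\gamma+1)/2}$. ∎
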